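# Razors, Preferences, and Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Genin, and Lin justified Ockham's razor by a theorem that ties its vertical and horizontal forms to the minimization of cycles and reversals of opinion. We give a short, self-contained proof of the whole theorem under the original hypotheses. The main observation is that the two razors jointly exclude cycles when they are applied to an arbitrary relation, even an intransitive one. The general case then reduces to the easy case by breaking ties in the simplicity order.

Key words: Ockham's razor, simplicity, topology, learning, stratification, tournament.

## 1 Introduction

A learner who converges to the truth on an inductive question must be prepared to change its mind. Kelly, Genin, and Lin (2014), henceforth KGL, proved that Ockham's razor keeps such changes to a minimum. Their vertical razor governs cycles of opinion, and their horizontal razor governs reversals. A proof of their theorem has to answer two questions.

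I. Why does a learner that violates a razor perform worse than it might?

II. Why can a learner that obeys the razors perform as well as any other?

Question (I) has a familiar answer: nature can lead a convergent learner to announce any answer that is not yet refuted. That is the locking argument of Blum and Blum (1975), and it underlies work on mind changes by Luo and Schulte (2006) and Kelly (2007). Most of KGL's labor goes into question (II). They construct four methods and argue separately that each avoids cycles, by means of a lemma on chains, a rational monotonicity property, and two splicing arguments. They also prove reversal optimality three times.

This paper replaces the four cycle arguments with one argument of a few lines, and the three reversal arguments with one induction. Sections 2 and 3 give the definitions, and section 4 states the theorem. Section 5 shows that all the required methods obey *both* razors, relative to a suitable preference among answers. Section 6 describes what nature can force a learner to do. Section 7 concludes, and section 8 contains the proofs. No result of KGL, or of any other work cited, is assumed.

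Several ingredients are inherited. The arguments for question (I) are essentially KGL's, and the induction in proposition 6 merges the two inductions in their proof of proposition 37. A step in their proof of proposition 41 anticipates our proposition 1 for one particular method. The neighborhoods in proposition 4 adapt those in KGL's proposition 31 and in lemma 1 of Baltag, Gierasimczuk, and Smets (2016). Our preferences weaken the latter authors' *linear separations*, which are total orders and take a further acyclicity argument to construct. The contribution here is to notice that no order is needed, and that a single construction then covers every case.

Kelly, Genin, and Lin (2016) and Genin and Kelly (2019) later reworked the theory with revised definitions, deriving Ockham principles from cycle and reversal optimality; the second paper also connects them to belief revision. Those two papers are described from memory. KGL's proof is the only proof of the full theorem below known to us, and our comparisons refer to it.

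## 2 Simplicity Problems

Let $W$ be a set of *worlds*, and let $\mathcal I$ be a countable basis of non-empty sets for a topology on $W$. The members $E,F,G$ of $\mathcal I$ are information *states*. Let $\mathcal S$ be a countable partition of $W$ into non-empty *degrees* $C,D$. Write $\phi(X)$ for the set of degrees that meet $X$, and put $\mathsf{rel}(X)=\bigcup\phi(X)$. The *simplicity order* is the pre-order
$$C\preceq D\quad\text{iff}\quad C\subseteq\mathsf{cl}(D).$$
Call $\mathfrak S=(W,\mathcal I,\mathcal S)$ a *simplicity problem* iff:

(s1) each degree $C$ is locally closed, i.e., $C=U_C\cap\mathsf{cl}(C)$ for some open $U_C$;

(s2) $\mathcal S$ is homogeneous, i.e., $C\preceq D$ whenever $C$ meets $\mathsf{cl}(D)$.

KGL's third axiom is automatic when the question is $\mathcal S$ itself. Henceforth $\mathfrak S$ is a simplicity problem.

The order is anti-symmetric: if $C\preceq D\preceq C$, then $\varnothing\ne U_C\cap D\subseteq U_C\cap\mathsf{cl}(C)=C$, so $C=D$. Write $\prec$ for the strict order. The problem has *open upward sets* iff $C^\uparrow=\bigcup\{D:C\preceq D\}$ is open for each $C$.

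A *response* to $E$ is a non-empty union $H$ of members of $\phi(E)$ such that every $C\in\phi(E)$ that meets $\mathsf{cl}(H)$ is included in $\mathsf{cl}(H)$. These are KGL's standing requirements of deductive cogency and $\sigma$-homogeneity. Clearly $\mathsf{rel}(E)$ is a response to $E$, and by (s2) so is each member of $\phi(E)$.

A *method* $\lambda$ assigns a response to each state. A state $G\ni w$ *locks* $\lambda$ in $w$ iff $\lambda(F)$ is the degree of $w$ whenever $w\in F\subseteq G$. A *solution* is a method that has a locking state in every world.

The *restriction* $\mathfrak S\restriction E$ has $E$ as its set of worlds. Its states and degrees are the non-empty intersections of the original ones with $E$. We identify a union $H$ of members of $\phi(E)$ with $H\cap E$. Since $E$ is open, the closure of $X\cap E$ in $E$ is $\mathsf{cl}(X)\cap E$. Hence the restriction satisfies (s1) and (s2), and by (s2) its order is the original order on $\phi(E)$. It inherits open upward sets, and responses to $E$ remain responses.

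## 3 Razors and Optimal Strategies

A response $H$ to $E$ satisfies:

- the *vertical razor* iff every $C\in\phi(E)$ included in $\mathsf{cl}(H)$ is included in $H$;
- the *horizontal razor* iff, for every $C\in\phi(E)$, some $D\preceq C$ is included in $H$.

A method satisfies a razor iff all its responses do. Each razor says the same thing about $H$ in $\mathfrak S\restriction E$ as in $\mathfrak S$. For the vertical razor, that is because $\varnothing\neq C\cap E\subseteq\mathsf{cl}(H)$ implies $C\subseteq\mathsf{cl}(H)$ when $H$ is a response.

A sequence $(A_0,\dots,A_n)$ of responses is a *reversal sequence* iff consecutive entries are disjoint. It is a *cycle* iff, in addition, $n\ge1$ and $A_n\subseteq A_0$. A *history* is a sequence $e=(E_0\supseteq\dots\supseteq E_n)$ of states, and $\lambda(e)=(\lambda(E_0),\dots,\lambda(E_n))$. The inclusions are automatically strict when $\lambda(e)$ is a reversal sequence. Let $\mathsf{Hst}(C,E)$ be the set of histories such that $E_0\subseteq E$ and $E_n$ meets $C$.

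Say that $\lambda$ is *as good as* $\mu$ for reversals given $E$ iff the following holds for every degree $C$. Whenever $e\in\mathsf{Hst}(C,E)$ and $\lambda(e)$ is a reversal sequence, there is $f\in\mathsf{Hst}(C,E)$ of the same length such that $\mu(f)$ is a reversal sequence and $\mu(F_i)\subseteq\lambda(E_i)$ for all $i$. Say that $\lambda$ is *better* iff that holds and the converse fails.

A method is *reversal-optimal* iff it is a solution that is as good as every solution, given every state. It is *reversal-sub-optimal* iff it is not a solution, or some solution is better given some state. The definitions for cycles put "cycle" for "reversal sequence" throughout.[^1]

[^1]: KGL define the cycle notions by saying that cycles are to be substituted for reversals. We take the matching sequence $\mu(f)$ to be a cycle too, as their proof of proposition 39 does. That proposition would otherwise be false. Take singleton degrees and the states $W=\{0,1,2,3\}$, $\{0,1,2\}$, $\{1,2\}$, $\{2\}$, $\{3\}$. Answer $\{0,2,3\}$ at $W$, and the least remaining number elsewhere. This solution violates the vertical razor, but by proposition 6 every solution matches all of its reversal sequences.

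## 4 The Justification Theorem

The theorem names two methods. Let $\mathsf{Min}(E)$ be the set of $\preceq$-minimal members of $\phi(E)$, and fix any enumeration $C_0,C_1,\dots$ of $\mathcal S$ without repetitions.

- $\lambda_{\mathsf{Nmb}}(E)$ is the union of those $C\in\phi(E)$ such that no $D\in\mathsf{Min}(E)$ has $D\prec C$.
- $\lambda_{\mathsf{Ordmin}}(E)$ is the $C_i\in\mathsf{Min}(E)$ such that $C_i\prec C_j$ for all $C_j\in\phi(E)$ with $j<i$, if there is one. Otherwise it is $\mathsf{rel}(E)$.

The six parts below are KGL's propositions 38, 39, 40, 36, 37, and 41, in that order.

**Theorem.** *Let $\mathfrak S$ be a simplicity problem.*

1. *$\lambda_{\mathsf{Ordmin}}$ is cycle-optimal.*
2. *A method that violates the vertical razor at $E$ is cycle-sub-optimal. If it is a solution, then $\lambda_{\mathsf{Ordmin}}$ is better given $E$.*
3. *If $\lambda$ is a solution, then $\lambda(E)$ satisfies the vertical razor iff some cycle-optimal solution $\lambda'$ to $\mathfrak S\restriction E$ has $\lambda'(E)=\lambda(E)$.*

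*Suppose, further, that $\mathfrak S$ has open upward sets.*

4. *$\lambda_{\mathsf{Nmb}}$ is cycle-optimal and reversal-optimal.*
5. *A solution is reversal-optimal iff it is not reversal-sub-optimal, iff it satisfies the horizontal razor.*
6. *If $\lambda$ is a solution, then $\lambda(E)$ satisfies both razors iff some cycle-optimal and reversal-optimal solution $\lambda'$ to $\mathfrak S\restriction E$ has $\lambda'(E)=\lambda(E)$.*

## 5 Razors for an Arbitrary Preference

### 5.1 Avoiding Cycles

Let $\trianglelefteq$ be any binary relation on degrees. Say that a response $H$ to $E$ *respects* $\trianglelefteq$ iff:

(v) if $D\in\phi(E)$ and $D\trianglelefteq C\subseteq H$, then $D\subseteq H$;

(h) if $C\in\phi(E)$, then some $D\trianglelefteq C$ is included in $H$.

A method respects $\trianglelefteq$ iff all its responses do. A response that satisfies both razors respects $\preceq$, and (h) for $\preceq$ is exactly the horizontal razor.

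**Proposition 1.** *A method that respects some relation produces no cycles.*

### 5.2 Convergence

Call $\trianglelefteq$ a *preference* iff it is reflexive and anti-symmetric, and each degree $C$ is included in an open set $V_C$ that meets only degrees $D$ with $C\trianglelefteq D$. Transitivity is not required. If upward sets are open, then $\preceq$ is a preference, with $V_C=C^\uparrow$.

A degree $C\in\phi(E)$ is *best* at $E$ iff $C\trianglelefteq D$ for all $D\in\phi(E)$. By anti-symmetry, at most one degree is best. Define:
$$\lambda_\trianglelefteq(E)=\begin{cases}\text{the best degree at }E&\text{if there is one;}\\ \mathsf{rel}(E)&\text{otherwise.}\end{cases}$$

**Proposition 2.** *Let $\trianglelefteq$ be a preference. Every method that returns the best degree whenever there is one is a solution. In particular, $\lambda_\trianglelefteq$ is a solution, and it respects $\trianglelefteq$.*

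Respect is checked one state at a time. So a given response can be continued by altering a single value of $\lambda_\trianglelefteq$, with no new analysis of histories.

**Proposition 3.** *Let $\lambda$ solve $\mathfrak S$, and let $\trianglelefteq$ be a preference for $\mathfrak S\restriction E$ that $\lambda(E)$ respects. Resetting the value of $\lambda_\trianglelefteq$ at $E$ to $\lambda(E)$ yields a solution to $\mathfrak S\restriction E$ that respects $\trianglelefteq$.*

### 5.3 Breaking Ties

It remains to find preferences when upward sets need not be open. Let $H$ be a closed union of degrees. Decide each contest between two distinct degrees by the first of these rules that applies:

(t1) if exactly one is included in $H$, it wins;

(t2) if they are $\preceq$-comparable, the $\preceq$-lower one wins;

(t3) the one with the lower index wins.

Write $C\trianglelefteq_H D$ iff $C=D$ or $C$ beats $D$.

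**Proposition 4.** *The relation $\trianglelefteq_H$ is a preference. Moreover, $\lambda_{\trianglelefteq_W}=\lambda_{\mathsf{Ordmin}}$.*

In the language of voting, $\lambda_{\mathsf{Ordmin}}$ selects the Condorcet winner of a tournament. The tournament can be cyclic: if $C_2\prec C_0$ and $C_1$ is incomparable with both, then $C_0\trianglelefteq_W C_1\trianglelefteq_W C_2\trianglelefteq_W C_0$. By proposition 1, that cannot produce a cycle of opinion.

## 6 Forcing Cycles and Reversals

The remaining facts compare a learner with its competitors. They hold in every simplicity problem.

**Proposition 5.** *A solution that violates the vertical razor at $E$ produces a cycle on a history that starts with $E$.*

**Proposition 6.** *Let $\lambda$ satisfy the horizontal razor, and let $\mu$ be a solution. Then, for reversals given $E$:*

1. *$\lambda$ is as good as $\mu$;*
2. *if $\mu$ violates the horizontal razor at $E$, then $\mu$ is not as good as $\lambda$.*

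Propositions 1–6 yield the theorem. Tie-breaking also shows that the hypothesis of open upward sets is exactly what reversal optimality requires. That by-product plays no part in the proof of the theorem.

**Proposition 7.** *In any simplicity problem, a solution is reversal-optimal iff it satisfies the horizontal razor. Such a solution exists iff upward sets are open.*

## 7 Conclusion and Projects

The cycle-free methods needed for KGL's theorem all work for the same reason: they obey both razors relative to a preference. When upward sets are open, simplicity itself is a preference. Otherwise one breaks ties, and one may put any refutable conclusion first. Well-foundedness, rank, and the structure of chains never enter.

One project is to describe the solutions that escape reversal-sub-optimality when upward sets are not open, so that no solution is optimal. Another is to find a version of proposition 1 for statistical methods, which could be expected to satisfy (v) and (h) only with high probability.

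## 8 Proofs

*Proof of proposition 1.* Suppose that $\lambda$ respects $\trianglelefteq$ and cycles on $(E_0,\dots,E_n)$. Choose a degree $C\subseteq\lambda(E_n)\subseteq\lambda(E_0)$. It meets $E_n$, hence $E_1$. By (h), some $D\trianglelefteq C$ is included in $\lambda(E_1)$. Then $D$ meets $E_1$, hence $E_0$, so $D\subseteq\lambda(E_0)$ by (v). But $\lambda(E_0)$ and $\lambda(E_1)$ are disjoint. $\square$

*Proof of proposition 2.* If $w\in C$, then $C$ is best at every state $F$ with $w\in F\subseteq V_C$. So any such state locks the method in $w$. A best degree satisfies (h) by definition and (v) by anti-symmetry. The response $\mathsf{rel}(E)$ satisfies (v) trivially and (h) by reflexivity. $\square$

*Proof of proposition 3.* Every response of the new method $\lambda'$ respects $\trianglelefteq$, by hypothesis and proposition 2. Given $w\in E$, choose a state $G$ of $\mathfrak S\restriction E$ that locks $\lambda_\trianglelefteq$ in $w$, small enough to lie within a state that locks $\lambda$ in $w$. If $w\in F\subseteq G$, then $\lambda'(F)$ is $\lambda(F)$ when $F=E$, and $\lambda_\trianglelefteq(F)$ otherwise. Either way it is the degree of $w$. $\square$

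*Proof of proposition 4.* The relation is reflexive, and each contest has exactly one winner. Obtain $V_{C_i}$ from $U_{C_i}$ by deleting those of the closed sets
$$H,\ \mathsf{cl}(C_0),\ \dots,\ \mathsf{cl}(C_{i-1})$$
that miss $C_i$. Then $V_{C_i}$ is open and includes $C_i$. We check that it misses every $C_j$ that beats $C_i$.

- If $C_j$ wins by (t1), then $C_j\subseteq H$, and $H$ was deleted.
- If it wins by (t2), then $C_j\subseteq\mathsf{cl}(C_i)\setminus C_i$, which misses $U_{C_i}$ by (s1).
- If it wins by (t3), then $j<i$ and $C_i\not\preceq C_j$. So $\mathsf{cl}(C_j)$ misses $C_i$ by (s2), and was deleted.

When $H=W$, rule (t1) never applies. So $C_i\in\phi(E)$ is best iff no member of $\phi(E)$ is strictly below it and no earlier member is incomparable with it. Equivalently, $C_i\in\mathsf{Min}(E)$ and $C_i\prec C_j$ for every earlier $C_j\in\phi(E)$. $\square$

**Lemma 1.** *If $\mu$ is a solution and $C$ meets $E$, then some state $F\subseteq E$ meets $C$ and has $\mu(F)=C$.*

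*Proof of lemma 1.* Take $w\in C\cap E$. Choose $F\ni w$ within both $E$ and a state that locks $\mu$ in $w$. $\square$

*Proof of proposition 5.* Let $\mu$ be the solution, let $H=\mu(E)$, and let $C\in\phi(E)$ be included in $\mathsf{cl}(H)\setminus H$. By lemma 1, some $F\subseteq E$ meets $C$ and has $\mu(F)=C$. The open set $F$ meets $\mathsf{cl}(H)$, so it meets some degree $D\subseteq H$. By lemma 1, some $G\subseteq F$ has $\mu(G)=D$. The responses $(H,C,D)$ to $(E,F,G)$ form a cycle. $\square$

*Proof of proposition 6.* For (1), we show by induction on $n$, for all $C$ at once, that each $(E_0,\dots,E_n)\in\mathsf{Hst}(C,E)$ has a match $(F_0,\dots,F_n)\in\mathsf{Hst}(C,E)$ with $\mu(F_i)\subseteq\lambda(E_i)$ for all $i$. That suffices, since shrinking the entries of a reversal sequence keeps consecutive entries disjoint.

By the horizontal razor, choose $D\preceq C$ with $D\subseteq\lambda(E_n)$. Then $D$ meets $E_n$. If $n>0$, the induction hypothesis for $D$ gives a match $(F_0,\dots,F_{n-1})\in\mathsf{Hst}(D,E)$ for $(E_0,\dots,E_{n-1})$. If $n=0$, put $F_{-1}=E$. In either case $D$ meets $F_{n-1}$. By lemma 1, some $F_n\subseteq F_{n-1}$ meets $D$ and has $\mu(F_n)=D\subseteq\lambda(E_n)$. Since $F_n$ is open and $D\subseteq\mathsf{cl}(C)$, it also meets $C$.

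For (2), choose $C\in\phi(E)$ such that $\mu(E)$ includes no $D\preceq C$. Lemma 1 gives $(E,F)\in\mathsf{Hst}(C,E)$ on which $\mu$ produces the reversal sequence $(\mu(E),C)$. For any $(F_0,F_1)\in\mathsf{Hst}(C,E)$, the state $F_0$ meets $C$, so $\lambda(F_0)$ includes some $D\preceq C$. Hence $\lambda(F_0)\not\subseteq\mu(E)$, and the sequence has no match. $\square$

*Proof of the theorem.* A cycle-free solution is vacuously cycle-optimal. It is better, given $E$, than any method that cycles on a history starting with $E$. Also, an optimal method is never sub-optimal.

*Part 1.* By propositions 4 and 2, $\lambda_{\mathsf{Ordmin}}$ is a solution that respects $\trianglelefteq_W$. It is cycle-free by proposition 1.

*Part 2.* A non-solution is sub-optimal by definition. A violating solution cycles from $E$ by proposition 5, whereas $\lambda_{\mathsf{Ordmin}}$ is cycle-free.

*Part 4.* Let $H=\lambda_{\mathsf{Nmb}}(E)$. It includes every member of $\mathsf{Min}(E)$. If $C\in\phi(E)$ is omitted from $H$, then $D\prec C$ for some $D\in\mathsf{Min}(E)$. So $H$ is non-empty and satisfies the horizontal razor. That same $D$ is strictly below every degree in the open set $C^\uparrow$, so $C^\uparrow$ misses $H$, and $C$ misses $\mathsf{cl}(H)$. Hence $H$ is a response and satisfies the vertical razor.

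If a degree is best at $E$ for the preference $\preceq$, then $H$ is that degree. Thus $\lambda_{\mathsf{Nmb}}$ is a solution by proposition 2. It is cycle-free by proposition 1, and reversal-optimal by proposition 6.1.

*Part 5.* A solution that satisfies the horizontal razor is reversal-optimal by proposition 6.1, and hence not sub-optimal. If a solution violates that razor, then $\lambda_{\mathsf{Nmb}}$ is better by proposition 6, so the solution is sub-optimal.

*Parts 3 and 6.* From right to left, apply part 2 to $\lambda'$ in $\mathfrak S\restriction E$, together with part 5 in the case of part 6. From left to right, let $H=\lambda(E)$ and work in $\mathfrak S\restriction E$.

For part 3, any degree that meets the closure of the response $H$ lies in that closure, and so lies in $H$ by the vertical razor. Thus $H$ is closed, and $\trianglelefteq_H$ is a preference by proposition 4. Since $H$ is non-empty and its degrees beat all degrees outside it, $H$ respects $\trianglelefteq_H$. For part 6, $H$ satisfies both razors, so it respects the preference $\preceq$.

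In either case, proposition 3 gives a solution $\lambda'$ with $\lambda'(E)=H$ that respects the preference. It is cycle-free by proposition 1. In the case of part 6 it satisfies the horizontal razor, so it is also reversal-optimal by proposition 6.1. $\square$

*Proof of proposition 7.* The horizontal razor suffices, by proposition 6.1. Suppose that a solution $\mu$ violates it at $E$, with witness $C$. By (s2), $K=\mathsf{cl}(C)$ is a closed union of degrees. By (h) and (t1), the solution $\lambda=\lambda_{\trianglelefteq_K}$ includes some $D\preceq C$ in its response to every state that meets $C$. The proof of proposition 6.2 uses nothing else about $\lambda$, so $\mu$ is not reversal-optimal.

If upward sets are open, $\lambda_\preceq$ is a solution that satisfies the horizontal razor. Conversely, let $\lambda$ be such a solution, and let $w\in D$ with $C\preceq D$. Some state $F\ni w$ has $\lambda(F)=D$. The horizontal razor gives $F\subseteq D^\uparrow\subseteq C^\uparrow$. So $C^\uparrow$ is open. $\square$
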